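# A ONE-EQUATION PROOF THAT RETRACTORS GIVE RETRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Absil and Malick. On a $C^k$ submanifold of a Euclidean space ($k\ge 2$), take a tangent step and return to the submanifold by the shortest correction in a prescribed subspace. If this subspace is a $C^{k-1}$ function of the point and the step, and is complementary to the tangent space when the step is zero, then the procedure defines a $C^{k-1}$ retraction for small steps. We merge the two constraints on the correction into one equation, to which the implicit function theorem in vector spaces is applied once. No bundle chart, moving frame, or reduction to a special case is needed. For $k\ge3$, a few more lines show that the retraction is second order exactly when the subspaces at zero step contain the values of the second fundamental form. We illustrate this criterion on Stiefel manifolds.

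**Key words.** retraction, retractor, implicit function theorem, second fundamental form, matrix manifold, Stiefel manifold

**AMS subject classifications.** 49Q99, 53B20, 65K05, 90C30

## 1. Introduction.

An optimization method on a manifold typically computes a tangent vector and must then turn it into a new point of the manifold. Following a geodesic is one way to do so, but it is often costly. Retractions, formalized in [3] and developed in [1], keep from geodesics only the initial point and the initial velocity, which leaves room for cheaper updates.

For a submanifold $\mathcal M$ of a Euclidean space, Absil and Malick [2] gave a general recipe. Given $x\in\mathcal M$ and a tangent vector $u$, choose a subspace $D(x,u)$ and set $R(x,u)=x+u+v$, where $v$ is the shortest vector such that

$$x+u+v\in\mathcal M\qquad\text{and}\qquad v\in D(x,u).\tag{1.1}$$

Their main theorem [2, Th. 4.2] says that $R$ is a retraction when $D$ is smooth and $D(x,0)$ is a complement of the tangent space. The proof has three stages. First, the case where $D$ is the normal space is settled by the implicit function theorem in a chart of the tangent-normal bundle. Next, local orthonormal frames are used to write a general $D$ as a graph over the normal space. Finally, a second implicit function argument in charts combines the two. The theorem is quoted and used in, e.g., [7, 9]; we know of no other published proof of the general statement.

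In this paper, we replace the three stages by the single equation

$$\Phi(z+v)+Av=0.\tag{1.2}$$

Here $z$ stands for $x+u$, $A$ stands for the orthogonal projector with kernel $D(x,u)$, and $\Phi$ is a local equation of $\mathcal M$ near a point $\bar x$, chosen to *take its values in the subspace $D(\bar x,0)$*. With this choice the two terms of (1.2) cannot cancel, so (1.2) is locally equivalent to (1.1). Since we treat $z$ and $A$ as free parameters, all the variables range over vector spaces. Since the unknown is the correction itself, uniqueness in a ball gives the nearest-point property.

The paper is organized as follows. Section 2 fixes the notation and states the standard facts that we use. Section 3 states the theorem, with the hypotheses and conclusions of [2], and proves it. For submanifolds of class $C^3$ or better, we then sharpen the sufficient condition of [2, Th. 4.9] for $R$ to be second order into a necessary and sufficient one, and we work out an example.

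We close this introduction with the sources of the ideas. Making an underdetermined system square by appending linear equations is a classical device in numerical continuation and in computations on implicitly defined manifolds [6, 8]. Equation (1.2) is such an augmented system, written as a sum. For corrections along the normal space, implicit function arguments appear in the tangential parameterization of Miller and Malick [5], in the constrained sampling methods of Lelièvre, Rousset, and Stoltz [4, §§2.2.2, 2.3.1], where the point to be corrected is already a free variable, and in [2, Lemma 4.7], where the locally unique solution is observed to be the shortest one. Our contribution is the formulation (1.2), which treats every $D$ directly. No result of these papers is used in the proofs below.

## 2. Submanifolds and retractions.

This section gathers textbook material and the definition of a retraction.

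### 2.1. Notation and basic tools.

Throughout, $\mathcal E$ is a Euclidean space of dimension $n$, and $B_\varepsilon$ is its open ball of radius $\varepsilon$ centered at $0$. The space $\mathcal L(\mathcal E)$ of linear operators on $\mathcal E$ carries the operator norm.

*Submanifolds.* Let $\mathcal M\subset\mathcal E$ be a submanifold of dimension $d$ and class $C^k$, $k\geq2$. We write $\mathrm T_{\mathcal M}(x)$ and $\mathrm N_{\mathcal M}(x)$ for its tangent and normal spaces at $x$, and $\mathrm T\mathcal M$ for its tangent bundle, a $C^{k-1}$ submanifold of $\mathcal E\times\mathcal E$. Near each of its points $\bar x$, the set $\mathcal M$ is by definition the zero set of the last $n-d$ components of a $C^k$ diffeomorphism. These components form a *local equation*: a $C^k$ map $\Phi$ on an open neighborhood $\mathcal O$ of $\bar x$ in $\mathcal E$ such that

$$\Phi^{-1}(0)=\mathcal M\cap\mathcal O,\qquad \ker\Phi'(\bar x)=\mathrm T_{\mathcal M}(\bar x).\tag{2.1}$$

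Composing $\Phi$ with a linear isomorphism preserves (2.1), so any vector space of dimension $n-d$ can serve as its target.

*Subspaces.* Let $\mathrm{Gr}(n-d,\mathcal E)$ be the Grassmann manifold of $(n-d)$-dimensional subspaces $L$ of $\mathcal E$. The orthogonal projector with kernel $L$ is a smooth function of $L$. Indeed, in a standard chart, $L$ is the column space of a full-rank matrix $Y$ that is affine in the coordinates, and the projector is $I-Y(Y^\top Y)^{-1}Y^\top$.

*Implicit functions.* We use the implicit function theorem in its usual form. Let $\mathcal P$ be a finite-dimensional vector space, and let $F$ be a $C^k$ map from an open subset of $\mathcal P\times\mathcal E$ into $\mathcal E$. Suppose that $F(\bar p,0)=0$ and that the derivative of $F(\bar p,\cdot)$ at $0$ is invertible. Then there are an open neighborhood $\mathcal W$ of $\bar p$, a radius $\varepsilon>0$ with $\mathcal W\times B_\varepsilon\subset\operatorname{dom}F$, and a $C^k$ map $g\colon\mathcal W\to B_\varepsilon$ such that, for each $p\in\mathcal W$, the vector $g(p)$ is the unique zero of $F(p,\cdot)$ in $B_\varepsilon$.

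### 2.2. First- and second-order retractions.

We adopt the local notion of [2, Def. 2.1].

**Definition 2.1** (Retraction). *We call $R$ a* retraction *on $\mathcal M$ if, for each $\bar x\in\mathcal M$, the point $(\bar x,0)$ has a neighborhood $\mathcal U$ in $\mathrm T\mathcal M$ such that:*

1. *$R$ is a single-valued $C^{k-1}$ map from $\mathcal U$ into $\mathcal M$;*
2. *$R(x,0)=x$ whenever $(x,0)\in\mathcal U$;*
3. *the derivative of $R(x,\cdot)$ at $0$ is the identity of $\mathrm T_{\mathcal M}(x)$ whenever $(x,0)\in\mathcal U$.*

*For $k\ge3$, a retraction is* second order *if $\frac{\mathrm d^2}{\mathrm dt^2}R(x,tu)\big|_{t=0}$ lies in $\mathrm N_{\mathcal M}(x)$ for every $(x,u)\in\mathrm T\mathcal M$.*

## 3. Retractions induced by retractors.

We state the theorem, prove it, and then turn to second-order behavior.

### 3.1. The theorem of Absil and Malick.

The following definition and theorem are [2, Def. 4.1] and [2, Th. 4.2].

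**Definition 3.1** (Retractor). *A* retractor *is a $C^{k-1}$ map $D$ with values in $\mathrm{Gr}(n-d,\mathcal E)$, defined at least on a neighborhood of the zero section of $\mathrm T\mathcal M$, such that*

$$D(x,0)\cap\mathrm T_{\mathcal M}(x)=\{0\}\qquad\text{for all }x\in\mathcal M.\tag{3.1}$$

**Theorem 3.2** (Absil–Malick). *Let $D$ be a retractor on a $C^k$ submanifold $\mathcal M$ of $\mathcal E$, $k\geq 2$. For $(x,u)\in\operatorname{dom}D$, let $R(x,u)$ be the set of minimizers of the distance to $x+u$ over $\mathcal M\cap(x+u+D(x,u))$. Then $R$ is a retraction on $\mathcal M$. In particular, $R(x,u)$ consists of exactly one point for all $(x,u)$ in a neighborhood of the zero section.*

**Example 3.3** (Normal corrections). The choice $D(x,u)=\mathrm N_{\mathcal M}(x)$ gives the orthographic retraction of [2]. This case plays no special role in what follows. □

### 3.2. Proof of the theorem.

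The only preparation is a fact of linear algebra.

**Lemma 3.4** (No cancellation). *Let $\bar Q,A\in\mathcal L(\mathcal E)$ satisfy $A^2=A$ and $\|A-\bar Q\|<1$. If $\ell+Ah=0$ with $\ell\in\ker\bar Q$ and $h\in\mathcal E$, then $\ell=0$ and $Ah=0$.*

*Proof.* Since $\ell=-Ah$, we have $A\ell=\ell$. Hence $\ell=(A-\bar Q)\ell$, which forces $\ell=0$. □

*Proof* (of Theorem 3.2). Let $Q(x,u)$ be the orthogonal projector with kernel $D(x,u)$; it is a $C^{k-1}$ function of $(x,u)$. Fix $\bar x\in\mathcal M$, put $\bar Q=Q(\bar x,0)$, and take a local equation $\Phi\colon\mathcal O\to D(\bar x,0)=\ker\bar Q$ of $\mathcal M$ at $\bar x$. Define the $\mathcal E$-valued $C^k$ map

$$F(z,A,v)=\Phi(z+v)+Av$$

on the open subset of $\mathcal E\times\mathcal L(\mathcal E)\times\mathcal E$ where $z+v\in\mathcal O$ and $\|A-\bar Q\|<1$.

At $(\bar x,\bar Q,0)$, the map $F$ vanishes, and its derivative in $v$ is $h\mapsto\Phi'(\bar x)h+\bar Qh$. By Lemma 3.4 and (2.1), the kernel of this endomorphism of $\mathcal E$ is $\mathrm T_{\mathcal M}(\bar x)\cap D(\bar x,0)$, which is trivial by (3.1). The implicit function theorem, with parameter $p=(z,A)$, thus provides $\mathcal W$, $\varepsilon$, and $g$ as in Section 2.1. By continuity, $(x+u,Q(x,u))\in\mathcal W$ for all $(x,u)$ in an open neighborhood $\mathcal U$ of $(\bar x,0)$ in $\mathrm T\mathcal M$. We check the three properties of Definition 2.1 on $\mathcal U$.

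*Property 1.* For $(x,u)\in\mathcal U$ and $v\in B_\varepsilon$, Lemma 3.4 and (2.1) give

$$F(x+u,Q(x,u),v)=0\iff x+u+v\in\mathcal M\ \text{ and }\ v\in D(x,u).$$

So exactly one point of $\mathcal M\cap(x+u+D(x,u))$ lies at distance less than $\varepsilon$ from $x+u$. That point is necessarily the unique nearest one, and therefore

$$R(x,u)=x+u+g\big(x+u,Q(x,u)\big),\tag{3.2}$$

which is of class $C^{k-1}$ on $\mathcal U$.

*Property 2.* The point $x$ belongs to $\mathcal M\cap(x+D(x,0))$, so $R(x,0)=x$.

*Property 3.* Let $(x,0)\in\mathcal U$ and $u\in\mathrm T_{\mathcal M}(x)$. For small $t$, the curve $c(t)=R(x,tu)$ satisfies

$$Q(x,tu)\,\big(c(t)-x-tu\big)=0.\tag{3.3}$$

Dividing by $t$ and letting $t\to0$ gives $c'(0)-u\in D(x,0)$. The vector $c'(0)-u$ is also tangent at $x$, because $c$ is a curve in $\mathcal M$ with $c(0)=x$. By (3.1), $c'(0)=u$. □

**Remark 3.5.** The derivation of (3.2) uses only (3.1) and the continuity of $D$. Hence, if $D$ is merely of class $C^r$ with $0\le r\le k-1$, then $R$ is still single-valued and of class $C^r$ near the zero section. □

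### 3.3. When the induced retraction is second order.

Let $c$ be a $C^2$ curve in $\mathcal M$ with $c(0)=x$ and $c'(0)=u$, and let $\Phi$ be a local equation at $x$. Differentiating $\Phi(c(t))=0$ twice gives $\Phi'(x)c''(0)=-\Phi''(x)(u,u)$. Since $\ker\Phi'(x)=\mathrm T_{\mathcal M}(x)$, the normal component of $c''(0)$ depends only on $(x,u)$. This component is the *second fundamental form* $\mathrm{II}_x(u,u)$.

The last assertion of the next theorem is [2, Th. 4.9].

**Theorem 3.6** (Second-order criterion). *In the setting of Theorem 3.2, assume $k\ge3$. Then $R$ is second order if and only if*

$$\mathrm{II}_x(u,u)\in D(x,0)\qquad\text{for all }(x,u)\in\mathrm T\mathcal M.\tag{3.4}$$

*In particular, $R$ is second order if $D(x,0)=\mathrm N_{\mathcal M}(x)$ for all $x\in\mathcal M$.*

*Proof.* Fix $(x,u)\in\mathrm T\mathcal M$. By Theorem 3.2, the curve $c(t)=R(x,tu)$ is $C^2$ near $0$, and $c(t)-x-tu=\frac12t^2c''(0)+o(t^2)$. Dividing (3.3) by $t^2$ and letting $t\to0$ gives

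$$c''(0)\in D(x,0).$$

If $c''(0)$ is normal, then it equals $\mathrm{II}_x(u,u)$, which therefore lies in $D(x,0)$. Conversely, if $\mathrm{II}_x(u,u)\in D(x,0)$, then the tangent vector $c''(0)-\mathrm{II}_x(u,u)$ lies in $D(x,0)$. It vanishes by (3.1), so $c''(0)$ is normal. □

### 3.4. Triangular corrections on Stiefel manifolds.

For $1\le m\le q$, consider $V_{q,m}=\{X\in\mathbb R^{q\times m}:X^\top X=I\}$, with the Frobenius inner product on $\mathbb R^{q\times m}$. Its codimension is $m(m+1)/2$. The tangent vectors at $X$ are the matrices $Z$ with $X^\top Z+Z^\top X=0$, and the normal vectors are the matrices $XS$ with $S$ symmetric. The QR-based retraction of [1, §4.1] suggests the choice

$$D(X,Z)=\{XT:\ T\in\mathbb R^{m\times m}\text{ upper triangular}\}.\tag{3.5}$$

**Proposition 3.7** (Triangular retractor). *The map (3.5) is a retractor on $V_{q,m}$. The induced retraction is second order if and only if $m=1$ or $q=m=2$.*

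*Proof.* The subspace (3.5) has dimension $m(m+1)/2$ and depends smoothly on $X$. If $XT$ is tangent, then the triangular matrix $T$ is skew-symmetric, hence zero. So $D$ is a retractor.

Let $c$ be a $C^2$ curve in $V_{q,m}$ with $c(0)=X$ and $c'(0)=Z$. Differentiating $c^\top c=I$ twice gives $X^\top c''(0)+c''(0)^\top X=-2Z^\top Z$, whence $\mathrm{II}_X(Z,Z)=-XZ^\top Z$. As $Z^\top Z$ is symmetric, condition (3.4) says that it is diagonal for every tangent vector $Z$.

This is automatic for $m=1$. For $q=m=2$, we have $Z=X\Omega$ with $\Omega$ skew-symmetric of size $2$, so $Z^\top Z$ is a multiple of $I$. In the remaining cases, $m\ge2$ and $q\ge3$. With $e_1,\dots,e_q$ the canonical basis of $\mathbb R^q$, take

$$X=[e_1,\dots,e_m],\qquad Z=\big(e_3(e_1+e_2)^\top-(e_1+e_2)e_3^\top\big)X.$$

Then $Z$ is tangent at $X$, and its first two columns both equal $e_3$. Thus $Z^\top Z$ is not diagonal. □

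For $q=m=2$, the subspace $D(X,0)$ is not the normal space. The sufficient condition of [2, Th. 4.9] is therefore not necessary, even on a submanifold whose second fundamental form is nonzero.

## References

[1] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, Princeton, NJ, 2008.

[2] P.-A. Absil and J. Malick, *Projection-like retractions on matrix manifolds*, SIAM J. Optim., 22 (2012), pp. 135–158. We follow the preprint numbering; Theorems 4.2 and 4.9 are cited in [9] as Theorems 15 and 22.

[3] R. L. Adler, J.-P. Dedieu, J. Y. Margulies, M. Martens, and M. Shub, *Newton's method on Riemannian manifolds and a geometric model for the human spine*, IMA J. Numer. Anal., 22 (2002), pp. 359–390.

[4] T. Lelièvre, M. Rousset, and G. Stoltz, *Hybrid Monte Carlo methods for sampling probability measures on submanifolds*, Numer. Math., 143 (2019), pp. 379–421.

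[5] S. A. Miller and J. Malick, *Newton methods for nonsmooth convex minimization: connections among $\mathcal U$-Lagrangian, Riemannian Newton and SQP methods*, Math. Program., 104 (2005), pp. 609–633.

[6] W. C. Rheinboldt, *MANPAK: A set of algorithms for computations on implicitly defined manifolds*, Comput. Math. Appl., 32 (1996), pp. 15–28.

[7] B. Shustin, H. Avron, and B. Sober, *Manifold free Riemannian optimization*, preprint, arXiv:2209.03269, 2022.

[8] H. F. Walker and L. T. Watson, *Least-change secant update methods for underdetermined systems*, SIAM J. Numer. Anal., 27 (1990), pp. 1227–1262.

[9] R. Zhang, *Newton retraction as approximate geodesics on submanifolds*, preprint, arXiv:2006.14751, 2020.
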